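# The exact detection boundary for the effect of disease duration on mortality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-Markovian illness-death model, the death intensity of a patient depends on age, on the time since onset and possibly on further covariates, $p$ arguments in all. Radloff, Weißbach, Reinke and Doblhammer (2021) test for duration dependence ($p=2$) with the maximal difference of two kernel estimators. We determine how small an effect can be detected. We assume independent right-censoring, a regular onset density and a log-intensity in a Hölder ball of known order $s$. The effect is the sup-norm distance from the hypothesis on an interior window. We find the minimax separation radius with its constant, which enters through the factor $(\kappa\log n/n)^{s/(2s+p)}$. For the hypothesis of no duration effect, $\kappa=p+1$ for every $s>0$. For the Cox hypothesis, $\kappa=p$ if $s\le1$, and $\kappa$ lies between $p$ and $p+1$ otherwise. The upper bounds are attained by a minimum distance test. Tests that scan local statistics need $\kappa\ge 2p$, even if they know the null intensity and the pooled death and risk counts. For $p=2$, a maximal difference test with deterministic critical values therefore needs asymptotically at least $4/3$ times as many observations as necessary. The penalised grid search test of Radloff et al. loses a power of $n$. For $s=2$ it misses effects of size $o(n^{-2/9})$, whereas the boundary has order $(\log n/n)^{1/3}$.

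## 1 Introduction

Whether a patient's mortality depends on the duration of the disease, given age, is a question about the Markov property of a multi-state history. McKeague and Utikal (1990) give nonparametric tests for covariate effects on an intensity, and Titman and Putter (2022) give tests of the Markov property. Radloff et al. (2021) compare the kernel estimator of Nielsen and Linton (1995) with a Markovian estimator, which converges faster and can be treated as known. Following Gozalo (1993), they maximise the standardised difference over a random grid and prove consistency against fixed alternatives. In their discussion they propose further covariates and the hypothesis of a Cox regression. We ask how far the power of such tests can be improved.

For a maximal difference, the natural measure of an effect is the sup-norm. Lepski and Tsybakov (2000) found the exact separation constant for a simple hypothesis in white noise. Dümbgen and Spokoiny (2001) removed the need to know the Hölder constant, and Datta and Sen (2021, Theorem 3.1) extended the result to dimension $p$. In our notation their constant is $\kappa=2p$. Sharp results for composite hypotheses on a function of one variable include Dümbgen and Walther (2008) and Brutsche and Riepl (2026). Structural hypotheses in several variables have been studied in $L^2$ (Abramovich et al., 2009; Comminges and Dalalyan, 2013). We know of no published exact sup-norm constant for the omission of a variable or for additivity, in counting processes or in white noise.

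One might expect $\kappa=2p$ here as well, because the restricted estimator is asymptotically negligible. This is not so. The cheapest way to move a distance $\rho$ away from the Markov hypothesis is to place two opposite bumps of height $\rho$ at the same age. Each bump alone is invisible to a scan, but their alignment reveals them. The pair has $p+1$ free coordinates, or $(p+1)/2$ per bump, instead of $p$. For the Cox hypothesis, a checkerboard of four bumps has $p/2$ free coordinates per bump. We show that these counts give lower bounds for all tests, and that local tests cannot use the alignment. We then show that the sup-norm distance of a smoothed estimator from the hypothesis attains the bounds, in the Cox case for $s\le1$. The Cox case is the harder one, since the distance involves alternating cycles of every length and not only checkerboards.

Several tools are borrowed. The choice of kernel is the optimal recovery argument of Donoho (1994). Truncated second moments for patterns that share rows and columns are used by Butucea and Ingster (2013). The role of alternating cycles in approximation by sums of two functions goes back to Diliberto and Straus (1951).

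## 2 Semi-Markov Model and Hypotheses

### 2.1 Histories and intensity process

Age is rescaled to $[0,1]$. A person falls ill at age $T$ and has fixed covariates $Z\in[0,1]^{p-2}$, where $p\ge2$. The case $p=2$, without $Z$, is the progressive model of Radloff et al. (2021). The pair $(T,Z)$ has density $f$ on $[0,1]^{p-1}$, with total mass possibly less than one. The history is right-censored at an independent age $U$ with survival function $G$. We observe $n$ independent records.

Let $Y(t)$ indicate that the person is ill, alive and uncensored just before age $t$, and let $N(t)$ count an observed death. With $X(t):=(t,t-T,Z)$, the process $N$ has intensity $\alpha(X(t))Y(t)$, and $M(t):=N(t)-\int_0^t\alpha(X(u))Y(u)du$ is a martingale. We write $x=(t,d,z)$ and $\theta:=\log\alpha$, and denote the law of the sample by $P_\theta$. On $\mathcal D:=\{0<d<t<1,\ z\in(0,1)^{p-2}\}$ define

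$$\varphi_\theta(x):=f(t-d,z)\,G(t)\exp\Big(-\int_0^d\alpha(t-d+u,u,z)\,du\Big),\qquad \lambda_\theta:=\alpha\varphi_\theta .$$

Then $E_\theta\int H(X(t))Y(t)dt=\int H\varphi_\theta$ for bounded $H$, and $\lambda_\theta$ is the density of observed deaths.

Put $\mathbb M[H]:=n^{-1}\sum_i\int H(X_i(t))dM_i(t)$. For bounded $\alpha$, the summands are independent, centred and bounded by $C\|H\|_\infty$, and have variance $\int H^2\lambda_\theta$. Bernstein's inequality gives

$$P_\theta(\mathbb M[H]>y)\le\exp\Big(-\frac{y^2}{2\operatorname{Var}\mathbb M[H]+C\|H\|_\infty\, y/n}\Big).\tag{1}$$

All random fields below whose suprema we bound are Hölder continuous, with a deterministic constant polynomial in $n$. A supremum can therefore be replaced by a maximum over polynomially many points, with an error below any given power of $n$. We call this the net argument.

### 2.2 Assumptions and hypotheses

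Fix $s>0$ and let $\ell:=\lceil s\rceil-1$. For $g:\mathbb R^p\to\mathbb R$ define

$$[g]_s:=\sup_{x\ne y}\frac{|D^\ell g(x)-D^\ell g(y)|}{|x-y|^{s-\ell}}.$$

We use Euclidean norms, also for the array $D^\ell g$ of all partial derivatives of order $\ell$, so that $[\cdot]_s$ is invariant under orthogonal maps. The following assumptions hold throughout.

- **(S)** $\theta$ belongs to $\Sigma:=\{\theta:[\theta]_s\le L,\ |\theta|\le\bar L\text{ on }[0,1]^p\}$, for some $L,\bar L>0$.
- **(D)** $f$ is bounded and $U$ has a bounded hazard rate on $[0,1]$. In the interior of their domains, $f$ and $G$ are positive and $\ell$ times continuously differentiable.
- **(W)** The window $\mathscr X\subset\mathcal D$ is a product of $p$ compact intervals of positive length.

On compact subsets of $\mathcal D$, the functions $\varphi_\theta$ and $\lambda_\theta$, $\theta\in\Sigma$, are then equicontinuous and uniformly bounded away from zero. Their derivatives up to order $\ell$ are uniformly bounded. We set $\underline\lambda_\theta:=\min_{\mathscr X}\lambda_\theta$.

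Let $\mathcal B_{\rm M}$ be the bounded functions of the form $\beta(t,z)$, and $\mathcal B_{\rm C}$ those of the form $\beta_1(t)+\beta_2(d,z)$. The hypotheses are

$$H_{\rm M}:\ \theta\in\mathcal B_{\rm M}\text{ on }\mathcal D,\qquad\qquad H_{\rm C}:\ \theta\in\mathcal B_{\rm C}\text{ on }\mathcal D.$$

The first says that duration has no effect. The second is the Cox model with age as time scale and an unspecified relative risk. With $\mathcal B$ standing for either class, the size of an effect is measured by the seminorm

$$\Delta(g):=\inf_{\beta\in\mathcal B}\ \sup_{x\in\mathscr X}|g(x)-\beta(x)|.$$

For $H_{\rm M}$, the number $e^{2\Delta(\theta)}$ is the largest hazard ratio in the window between two patients who differ only in duration.

### 2.3 Optimal recovery and separation radius

Define

$$A:=\inf\{\|g\|_2^2:[g]_s\le1,\ g(0)=1\},\qquad B(K):=\sup_{[g]_s\le1}\Big|g(0)-\int Kg\Big|.$$

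Let $\varrho_0:=0$ if $s\le1$, and $\varrho_0:=1/p$ otherwise. The next lemma is proved in Appendix A.1.

**Lemma 2.1.**
*(a) We have $0<A<\infty$, and $A$ is unchanged if $g$ is required to have compact support. For $s\le1$, $A=2s^2v_p/((p+s)(p+2s))$, where $v_p$ is the volume of the unit ball.*

*(b) For every $\vartheta\in(0,1)$ there is a radial $K\in L^2(\mathbb R^p)$, supported in a ball of some radius $R$, with $\int K=1$ and*

$$B(K)+\vartheta\sqrt A\,\|K\|_2<1,\qquad \langle K,K(\cdot+y)\rangle\ge-\varrho_0\|K\|_2^2\quad\text{for all }y.$$

With $m:=n^{1/(2s+p)}$ and $\kappa>0$, define a width, a radius and a set of alternatives by

$$h_n(\kappa,\theta):=\Big(\frac{\kappa\log m}{n\underline\lambda_\theta AL^2}\Big)^{1/(2s+p)},\qquad\rho_n(\kappa,\theta):=L\,h_n(\kappa,\theta)^s,\tag{2}$$

$$\Theta_n(\kappa):=\{\theta\in\Sigma:\Delta(\theta)\ge\rho_n(\kappa,\theta)\}.$$

The radius depends on $\kappa$ and $n$ only through $\kappa\log n/n$. A ratio of two values of $\kappa$ is thus asymptotically a ratio of sample sizes.

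## 3 Lower Bounds

### 3.1 Bound for all tests

Let $\theta_0$ be a polynomial of degree at most $\ell$ in age alone, with $\max_{[0,1]}|\theta_0|<\bar L$. Examples are a constant intensity and, for $s>1$, a Gompertz law. It satisfies both hypotheses and $[\theta_0]_s=0$. We abbreviate $P_0:=P_{\theta_0}$, $\alpha_0:=e^{\theta_0}$ and $\lambda_0:=\lambda_{\theta_0}$.

Given $0<\kappa<\bar\kappa$, choose $\kappa_1\in(\kappa,\bar\kappa)$. By Lemma 2.1(a) and continuity, there are a compactly supported $g$ with $[g]_s\le1$, $g(0)=1$, and an open box $\mathcal N\subset\mathscr X$ such that

$$\kappa_2:=\kappa_1\,\frac{\|g\|_2^2}{A}\,\frac{\sup_{\mathcal N}\lambda_0}{\underline\lambda_{\theta_0}}<\bar\kappa .$$

We take $\mathcal N$ so small that all its onset ages $t-d$ lie below all its ages $t$. Let $h:=h_n(\kappa_1,\theta_0)$, $\rho:=Lh^s$ and $g_x:=\rho\, g((\cdot-x)/h)$. If $g_x$ is supported in $\mathcal N$, then (2) gives

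$$n\int g_x^2\lambda_0\le\kappa_2\log m.\tag{3}$$

A *system* consists of four closed boxes $I_i\times J_j\times V\subset\mathcal N$, $i,j\in\{1,2\}$, whose ranges of onset ages are pairwise disjoint. Here $I_i$ is an interval of ages, $J_j$ an interval of durations and $V$ a box of covariates. Systems exist: choose centres with distinct differences $t_i-d_j$ and short sides.

Place $m':=\lfloor c/h\rfloor=m^{1-o(1)}$ equidistant points in the interior of each side. For small $c>0$, the bumps $g_x$ at the resulting grid points have disjoint supports inside their boxes. Points in box $(i,j)$ get the sign $e_x:=(-1)^{i+j}$. We draw a random pattern $S$ of one of three types, with all free coordinates independent and uniform on the grids:

- a *single* point in a given box;
- a *pair* $\{(t,d_1,z),(t,d_2,z)\}$ with $t\in I_1$ and $d_j\in J_j$;
- a *checkerboard* $\{(t_i,d_j,z_j):i,j=1,2\}$ with $t_i\in I_i$ and $d_j\in J_j$.

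Put $\theta_S:=\theta_0+\sum_{x\in S}e_xg_x$. Let $P_S$ be the corresponding law, and $\bar P$ its average over $S$.

For large $n$ we have $\theta_S\in\Sigma$. Indeed, each bump has seminorm at most $L$, different bumps of $S$ are a fixed distance apart, and $\|D^\ell g_x\|_\infty=O(h^{s-\ell})\to0$.

The functional $\beta\mapsto|S|^{-1}\sum_{x\in S}e_x\beta(x)$ vanishes on $\mathcal B_{\rm M}$ for a pair, and on $\mathcal B_{\rm C}$ for a checkerboard. It takes the value $\rho$ at $\theta_S$, so $\Delta(\theta_S)\ge\rho$ in the respective case. Since $\underline\lambda_{\theta_S}\to\underline\lambda_{\theta_0}$ uniformly in $S$ and $\kappa_1>\kappa$, we obtain

$$\theta_S\in\Theta_n(\kappa)\quad\text{for large }n.\tag{4}$$

**Lemma 3.1.** *Let $\bar\kappa=2p$ for single points, $\bar\kappa=p+1$ for pairs and $\bar\kappa=p$ for checkerboards. Then $\|\bar P-P_0\|_{TV}\to0$.*

*Proof.* For a grid point $x$, write $\gamma:=e_xg_x$ and

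$$\Lambda_x:=\exp\Big(\sum_{i=1}^n\int\gamma(X_i)dN_i-\sum_{i=1}^n\int(e^{\gamma}-1)(X_i)\,\alpha_0Y_i\,dt\Big).$$

Because the supports are disjoint, the likelihood formula for counting processes (Andersen et al., 1993, Section II.7) gives $dP_S/dP_0=\prod_{x\in S}\Lambda_x$ for every set $S$ of grid points. All these products therefore have $P_0$-mean one.

For a pattern $S$ and $x\in S$, we have under $P_S$

$$\log\Lambda_x=n\mathbb M[\gamma]+\sum_i\int(\gamma e^\gamma-e^\gamma+1)(X_i)\,\alpha_0Y_i\,dt.$$

We use $\|\gamma\|_\infty\to0$, the uniform convergence $\varphi_{\theta_S}/\varphi_{\theta_0}\to1$, and (3). The first term is centred with variance $O(\log m)$. The second has mean at most $(\kappa_2/2+o(1))\log m$. Its variance is $O(\rho^2\log m)$, since its summands are nonnegative and $O(\rho^2)$. Fix $\kappa_3\in(\kappa_2,\bar\kappa)$ and let $\tau:=m^{\kappa_3/2}$. By Chebyshev's inequality, $P_S(\Lambda_x>\tau)\to0$ uniformly.

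Let $\tilde\Lambda$ be the average over $S$ of $\prod_{x\in S}\Lambda_x\mathbb 1\{\Lambda_x\le\tau\}$. Then $\tilde\Lambda\le d\bar P/dP_0$ and $E_0\tilde\Lambda\to1$. For two independent patterns $S,S'$,

$$E_0\tilde\Lambda^2\le E\Big[\tau^{|S\cap S'|}\,E_0\prod_{x\in S\cup S'}\Lambda_x\Big]=E\,\tau^{|S\cap S'|}.$$

One common point forces $p$ coordinates to agree. Two common points force at least $p+1$. Three common points of two checkerboards force all $2p$ coordinates to agree, and hence a fourth common point. In each of the three cases, therefore,

$$P(|S\cap S'|=j)\le4(m')^{-j\bar\kappa/2},\qquad j\ge1.$$

As $\kappa_3<\bar\kappa$, it follows that $E_0\tilde\Lambda^2\le1+o(1)$. Hence $\tilde\Lambda\to1$ in $L^2(P_0)$, and $d\bar P/dP_0\to1$ in $L^1(P_0)$. ∎

**Theorem 3.1.** *Assume (S), (D) and (W), with any $s>0$. Let $\kappa<p+1$ for $H_{\rm M}$, or $\kappa<p$ for $H_{\rm C}$. Then every sequence of tests $\psi_n$ satisfies*

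$$\inf_{\theta\in\Theta_n(\kappa)}E_\theta\psi_n\le E_0\psi_n+o(1).$$

*Proof.* By (4), the infimum is at most $\int\psi_n\,d\bar P$. Apply Lemma 3.1. ∎

### 3.2 Bound for local tests

For a set $O$ of ages, let $\mathfrak G(O)$ be the $\sigma$-algebra generated by

- the complete records of the persons with an observed onset in $O$,
- the pooled processes $\sum_iN_i$ and $\sum_iY_i$ of the whole sample, and
- a randomisation independent of the data.

A sequence of tests is *local* if each rejection region is a countable union $\mathcal R=\bigcup_j\mathcal R_j$ with $\mathcal R_j\in\mathfrak G(O_j)$. Here the $O_j$ are deterministic intervals of length at most $r_n$, and $r_n\to0$. The test may depend on $\theta_0$, $f$ and $G$.

A kernel estimator at $(t,d,z)$, with a kernel supported in $[-1,1]^p$ and bandwidth $b$, uses only onsets within $2b$ of $t-d$. A Markovian estimator $\hat\beta(t)$ is a function of the pooled processes. For $p=2$, every test that rejects when

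$$\max_x|\hat\alpha(x)-\hat\beta(t)|/\hat\sigma_x>c_n$$

is therefore local, where $\hat\sigma_x$ is a kernel estimate of the standard error. The maximum may extend over a fixed grid, an independent random grid or the whole window, and over many bandwidths tending uniformly to zero. The critical value may depend on the pooled processes. For any $p$ and either hypothesis, the same statistic with the true $\alpha_0$ in place of $\hat\beta$ also gives a local test.

The following lemma, proved in Appendix A.2, says that pooling hides a bump.

**Lemma 3.2.** *Let $S$ be a pair or a checkerboard and $x\in S$. Let $O$ be the union of the onset ranges of the boxes containing the other points of $S$. Then the total variation distance between $P_S$ and $P_{\{x\}}$ on $\mathfrak G([0,1]\setminus O)$ tends to zero, uniformly in $S$.*

**Theorem 3.2.** *Assume (S), (D) and (W), with any $s>0$, and let $\kappa<2p$. For either hypothesis, every local sequence of tests satisfies*

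$$\inf_{\theta\in\Theta_n(\kappa)}P_\theta(\mathcal R)\le P_0(\mathcal R)+o(1).$$

*Proof.* Use the construction with $\bar\kappa=2p$, taking pairs for $H_{\rm M}$ and checkerboards for $H_{\rm C}$. Fix $Q\in\mathbb N$ and choose $Q$ systems in $\mathcal N$ whose $4Q$ onset ranges are pairwise disjoint. For large $n$, no $O_j$ meets two of these ranges.

For system $q$, number the boxes used by the pattern with $l=1,\dots,|S|$. Let $\mathcal R^q_l$ be the union of those $\mathcal R_j$ for which $O_j$ meets the onset range of box $l$. Let $\mathcal R^q_0$ be the union of all remaining $\mathcal R_j$.

On $\mathcal R\setminus\mathcal R_0^q$ some $\mathcal R_j$ occurs, and every one that occurs has $O_j$ meeting a range of system $q$. These $Q$ events are thus disjoint, and we may pick $q$ with $P_0(\mathcal R\setminus\mathcal R^q_0)\le1/Q$.

For the point $x$ in box $l$, both $\mathcal R_0^q$ and $\mathcal R^q_l$ belong to the $\sigma$-algebra of Lemma 3.2. This point is uniform on the grid of its box. By Lemma 3.2, and by Lemma 3.1 for single points, $\bar P$ and $P_0$ differ by $o(1)$ on that $\sigma$-algebra. Consequently

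$$\bar P(\mathcal R)\le\bar P(\mathcal R^q_0)+\sum_{l}\bar P(\mathcal R_l^q\setminus\mathcal R_0^q)\le P_0(\mathcal R)+\frac4Q+o(1).$$

Now use (4) and let $Q\to\infty$. ∎

## 4 Minimum Distance Test

### 4.1 Smoothing conditions and estimators

We smooth twice. The first step is the estimator of Nielsen and Linton (1995) with a small bandwidth. The second applies a kernel $K$ from Lemma 2.1 to its logarithm.

- **(K)** $k$ is Lipschitz, supported in $[-1,1]$, and satisfies $\int k=1$ and $\int y^jk(y)dy=0$ for $1\le j\le\ell$. We write $W_a(x):=\prod_{j=1}^pa^{-1}k(x_j/a)$ and $K_b:=b^{-p}K(\cdot/b)$.
- **(B)** The first bandwidth is $a:=1/m$. With $u_n:=\lceil\log\log n\rceil$, the second ranges over $\mathcal H:=\{j\,a(\log n)^{1/(2s+p)}/u_n:j=1,\dots,u_n^2\}$.

Define

$$\hat\alpha(x):=\frac{\sum_i\int W_a(x-X_i(t))dN_i(t)}{\sum_i\int W_a(x-X_i(t))Y_i(t)dt},\qquad\hat\theta_b:=K_b*\log\hat\alpha,$$

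where $\hat\alpha$ is truncated to $[1/n,n]$ and set to one when undefined. To estimate $\underline\lambda_\theta$, split $\mathscr X$ into $u_n^p$ congruent boxes. Let $\hat\lambda$ be the smallest number of observed deaths in a box, divided by $n$ times its volume. Put

$$\sigma_b^2:=\frac{\|K\|_2^2}{nb^p\underline\lambda_\theta},\qquad\hat\sigma_b^2:=\frac{\|K\|_2^2}{nb^p\hat\lambda},\qquad\omega:=(R+1)b.$$

Uniformly in $b\in\mathcal H$, (B) implies

$$b\to0,\qquad a/b\to0,\qquad b/a=m^{o(1)},\qquad a^s=o(\sigma_b\sqrt{\log m}).\tag{5}$$

Let $\Gamma\subset\mathscr X$ be the product grid with $\lfloor m\rfloor$ equidistant points on each side, and let $\pi:\mathscr X\to\Gamma$ round each coordinate. Points are called *separated* if they differ by more than $2\omega$ in some coordinate. In this section, all asymptotic statements are uniform in $\theta\in\Sigma$, $b\in\mathcal H$ and the points involved. The next lemma is proved in Appendix A.3.

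**Lemma 4.1.** *We have $\hat\lambda/\underline\lambda_\theta\to1$ in probability, and*

$$\max_{b\in\mathcal H}\,\sup_{\mathscr X}|\hat\theta_b-K_b*\theta-\xi_b|=O_P(a^s),$$

*where $\xi_b$ is a centred continuous field with $\operatorname{Var}\xi_b(x)\le(1+o(1))\sigma_b^2$. For fixed $\kappa>0$ and $r:=\sigma_b\sqrt{\kappa\log m}$, the following hold.*

*(a) For pairwise separated $x_1,\dots,x_j$ and any signs, $P\big(\sum_l\pm\xi_b(x_l)>jr\big)\le m^{-j(\kappa/2-o(1))}$, uniformly in $j$.*

*(b) For arbitrary $x,x'$, $P(\xi_b(x)-\xi_b(x')>2r)\le m^{-\kappa/(1+\varrho_0)+o(1)}$.*

*(c) For large $n$, $P(\sup_{\mathscr X}|\xi_b-\xi_b\circ\pi|>r)\le1/n$.*

### 4.2 Distance of the noise from the hypothesis

A union bound controls $\sup|\xi_b|$ at the level $\sigma_b\sqrt{2p\log m}$. The distance of $\xi_b$ from the hypothesis is smaller. Define

$$\kappa^+:=p+1\ \text{ for }H_{\rm M},\qquad\kappa^+:=p(1+\varrho_0)\ \text{ for }H_{\rm C}.$$

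**Lemma 4.2.** *For every $\kappa'>\kappa^+$ there is $c>0$ such that, for large $n$,*

$$P\big(\Delta(\xi_b)>\sigma_b\sqrt{\kappa'\log m}\big)\le n^{-c}.$$

*Proof.* Write $\xi:=\xi_b$. Fix $\kappa\in(\kappa^+,\kappa')$ and let $r:=\sigma_b\sqrt{\kappa\log m}$. If a function $\beta$ on $\Gamma$ has the form required by the hypothesis, then $\beta\circ\pi\in\mathcal B$. By Lemma 4.1(c), applied with an arbitrarily small constant, it suffices to approximate $\xi$ on $\Gamma$. We call an event *negligible* if its probability is at most a negative power of $n$.

*The hypothesis $H_{\rm M}$.* The distance on $\Gamma$ is the maximum of $(\xi(x)-\xi(x'))/2$ over pairs that differ only in duration. There are at most $m^{p+1}$ separated pairs and, by (5), at most $m^{p+o(1)}$ others. By Lemma 4.1(a) and (b), the maximum exceeds $r$ with probability at most

$$m^{p+1-\kappa+o(1)}+m^{p-\kappa/(1+\varrho_0)+o(1)}.$$

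Both exponents are negative, because $\kappa>p+1\ge p(1+\varrho_0)$.

*The hypothesis $H_{\rm C}$.* We first fit $\xi$ on separated blocks, and then remove the gaps between them by averaging.

By (5) there is an integer $w=m^{o(1)}$ such that grid points are separated whenever their indices on some axis differ by more than $w$. Fix $Q\ge2$ and $q\in\{0,\dots,Q-1\}$. On every axis, delete the indices $i$ with $\lfloor i/w\rfloor\equiv q \pmod Q$. The remaining indices form runs of length at most $Qw$.

Call the runs on the age axis *rows*, and the products of runs on the other axes *columns*. There are at most $m$ rows and $m^{p-1}$ columns. A row $I$ and a column $J$ determine a block of $m^{o(1)}$ points, and points in different blocks are separated. Let $\xi^+_{IJ}$ and $\xi^-_{IJ}$ be the maximum and minimum of $\xi$ on the block. We look for numbers $y_I$, $y_J$ with

$$\xi^+_{IJ}-r\le y_I-y_J\le\xi^-_{IJ}+r\qquad\text{for all }I,J.\tag{6}$$

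Consider the directed graph on the rows and columns with an arc $J\to I$ of length $\xi^-_{IJ}+r$ and an arc $I\to J$ of length $r-\xi^+_{IJ}$, for all $I,J$. If no simple cycle has negative length, the shortest path distances from a fixed vertex solve (6).

A negative cycle with two arcs gives two points of one block with $\xi(x)-\xi(x')>2r$. By Lemma 4.1(b), this has probability at most $m^{p-\kappa/(1+\varrho_0)+o(1)}$.

A simple cycle with $2j\ge4$ arcs visits $j$ distinct rows and $j$ distinct columns, and its arcs belong to $2j$ distinct blocks. If it is negative, there are $2j$ points, one in each block, at which the alternating sum of $\xi$ exceeds $2jr$. There are at most $m^{j(p+o(1))}$ choices of the cycle and the points. By Lemma 4.1(a), the probability over all $j$ is at most

$$\sum_{j\ge2}m^{j(p-\kappa+o(1))}.$$

Since $\kappa>p(1+\varrho_0)\ge p$, the system (6) is solvable for all $Q$ values of $q$, outside a negligible event.

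Assign each deleted index to some run on its axis. Then every $x\in\Gamma$ has a row $I(x)$ and a column $J(x)$, and $\beta_q(x):=y_{I(x)}-y_{J(x)}$ has the Cox form. Let $\bar\xi:=\max_\Gamma|\xi|$. By (6), $|\xi-\beta_q|\le r$ at points with no deleted coordinate. Also by (6), $|\beta_q|\le\bar\xi+r$ everywhere, so $|\xi-\beta_q|\le r+2\bar\xi$ at the other points. A given point has a deleted coordinate for at most $p$ values of $q$. Hence

$$\max_\Gamma\Big|\xi-\frac1Q\sum_q\beta_q\Big|\le r+\frac{2p}Q\,\bar\xi.$$

By Lemma 4.1(a) with $j=1$, we have $\bar\xi\le\sigma_b\sqrt{(2p+1)\log m}$ outside a negligible event. A large fixed $Q$ completes the proof. ∎

### 4.3 Level and power

Let $\kappa>\kappa'>\kappa^+$, and take $K$ from Lemma 2.1 with $\vartheta:=\sqrt{\kappa'/\kappa}$. The test $\psi_n^*$ rejects if

$$\Delta(\hat\theta_b)>\hat\sigma_b\sqrt{\kappa'\log m}\qquad\text{for some }b\in\mathcal H.$$

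It uses $s$, but not $L$, $\bar L$, $f$ or $G$. For $H_{\rm M}$, the statistic is half the largest range of $\hat\theta_b$ along the duration axis.

**Theorem 4.1.** *Assume (S), (D), (W), (K) and (B), and let $\kappa>\kappa^+$. For either hypothesis $H$,*

$$\sup_{\theta\in\Sigma\text{ satisfying }H}E_\theta\psi_n^*\to0\qquad\text{and}\qquad\inf_{\theta\in\Theta_n(\kappa)}E_\theta\psi_n^*\to1.$$

*Proof.* Under $H$, the function $K_b*\theta$ has the hypothesised form on $\mathscr X$ for large $n$. Hence $\Delta(\hat\theta_b)\le\Delta(\xi_b)+O_P(a^s)$. Apply Lemma 4.2 with a constant between $\kappa^+$ and $\kappa'$, and take a union bound over the $u_n^2$ bandwidths. Together with (5) and the consistency of $\hat\lambda$, this gives the first statement.

Now let $\theta\in\Theta_n(\kappa)$, $h:=h_n(\kappa,\theta)$ and $\rho:=Lh^s$. By (B) we can choose $b\in\mathcal H$ with $b/h\to1$. By (2), the critical value for this $b$ is

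$$\big(\vartheta\sqrt A\,\|K\|_2+o_P(1)\big)\rho,$$

and $\sigma_b+a^s=o(\rho)$. By scaling, $|K_b*\theta-\theta|\le B(K)Lb^s$, so that $\Delta(K_b*\theta)\ge(1-B(K)-o(1))\rho$.

The seminorm $\Delta$ is dominated by the sup-norm. The Hahn–Banach and Riesz theorems therefore give a deterministic signed measure $\mu$ on $\mathscr X$, of total variation at most one, with $\int F\,d\mu\le\Delta(F)$ for all continuous $F$ and equality for $F=K_b*\theta$. Moreover $E|\int\xi_b\,d\mu|\le(1+o(1))\sigma_b$. It follows that

$$\Delta(\hat\theta_b)\ge\int\hat\theta_b\,d\mu\ge(1-B(K)-o_P(1))\rho.$$

By Lemma 2.1(b), this exceeds the critical value with probability tending to one. ∎

Theorems 3.1, 3.2 and 4.1 combine as follows.

**Corollary 4.1.** *Under (S), (D) and (W), the critical value of $\kappa$ in (2), above which uniformly consistent testing is possible, is:*

| Hypothesis | All tests | Local tests |
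|---|---|---|
| $H_{\rm M}$, $s>0$ | $p+1$ | at least $2p$ |
| $H_{\rm C}$, $s\le1$ | $p$ | at least $2p$ |
| $H_{\rm C}$, $s>1$ | between $p$ and $p+1$ | at least $2p$ |

## 5 Example: The grid search test

Let $p=2$ and consider $H_{\rm M}$. We recall the test of Radloff et al. (2021, Section 3.3). Here $k$ is a symmetric Lipschitz density on $[-1,1]$, and $\hat\alpha$ is the estimator of Section 4.1 with a bandwidth $b$ satisfying $nb^4\to\infty$ and $nb^6\to0$. With $k_b:=b^{-1}k(\cdot/b)$ and $\mathscr C_x:=n^{-1}\sum_i\int W_b(x-X_i)Y_i\,du$, put

$$\hat\beta(t):=\frac{\sum_i\int k_b(t-u)dN_i(u)}{\sum_i\int k_b(t-u)Y_i(u)du},\qquad\hat\sigma_x^2:=\frac{b^2\sum_i\int W_b^2(x-X_i)dN_i}{n\,\mathscr C_x^2},$$

$$S_n(x):=\sqrt{nb^2}\;\frac{\hat\alpha(x)-\hat\beta(t)}{\hat\sigma_x}.$$

Grid points $\tilde X^1,\dots,\tilde X^{\zeta_n}$ are drawn independently of the data from a density on $\mathscr X$, which we assume to be bounded. The penalty is $\eta_n:=\eta(nb^2)^\delta$ with $\eta>0$ and $\delta\in(0,1)$, and $\zeta_n=o(\eta_n)$. The index $\hat\jmath$ maximises $S_n(\tilde X^j)^2-\eta_n\mathbb 1\{j>1\}$. The test rejects if $S_n(\tilde X^{\hat\jmath})^2$ exceeds the $(1-\gamma)$-quantile of $\chi_1^2$.

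**Theorem 5.1.** *Assume (S), (D) and (W). If $0<\rho=o(n^{-s/\max(2s+4,\,3s+3)})$, there are $\theta_n\in\Sigma$ with $\Delta(\theta_n)\ge\rho$ for large $n$, against which the power of the grid search test tends to $\gamma$.*

*Proof.* Let $\theta_0$ be constant, $x^*$ an interior point of $\mathscr X$, and $g$ compactly supported with $[g]_s\le1$ and $g(0)=1$. Define $h$ by $Lh^s=2\rho$, and put $\theta_n:=\theta_0+2\rho\,g((\cdot-x^*)/h)$. Then $\theta_n\in\Sigma$ and $\Delta(\theta_n)\ge\rho$ for large $n$. Let

$$w:=\max(h,b),\qquad\epsilon_n:=\sqrt n\,\rho h\min(h,b).$$

We have $\epsilon_n\to0$. For $s\le1$ this follows from $\rho h^2=o(n^{-1/2})$. For $s>1$ it follows from $\rho h=o(n^{-1/3})$ and $b=o(n^{-1/6})$.

Bernstein's inequality and the net argument give the following, uniformly on $\mathscr X$ under $\theta_n$. The normalised denominators of $\hat\alpha$ and $\hat\beta$, and also $\hat\sigma_x$, are bounded away from zero in probability. The normalised numerators of $\hat\alpha-\alpha_0$ and $\hat\beta-\alpha_0$ differ from their means by $O_P(\sqrt{\log n/(nb^2)})$ and $O_P(\sqrt{\log n/(nb)})$. The first mean is $O(\rho\min(1,h^2/b^2))$ and vanishes unless $|x-x^*|\le Cw$. The second is $O(\rho h\min(1,h/b))$. Thus

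$$\sqrt{nb^2}\,\sup_t|\hat\beta(t)-\alpha_0|=O_P\big(\epsilon_n+\sqrt{b\log n}\big)=o_P(1),\tag{7}$$

$$S_n(x)^2\le O_P(\log n)+O_P(\epsilon_n^2/w^2)\,\mathbb 1\{|x-x^*|\le Cw\}.$$

The event $\hat\jmath\ne1$ requires $S_n(\tilde X^j)^2\ge\eta_n$ for some $j$, and $\log n=o(\eta_n)$. If $\epsilon_n/w^2\le\eta_n$, then $\sup S_n^2=o_P(\eta_n)$. Otherwise, the probability that some grid point lies within $Cw$ of $x^*$ is $O(\zeta_nw^2)=O(\epsilon_n\zeta_n/\eta_n)\to0$. In both cases $P(\hat\jmath=1)\to1$.

Almost surely, the onset age of $x=\tilde X^1$ differs from that of $x^*$. Given $x$, the variables $\hat\alpha(x)$ and $\hat\sigma_x$ then involve, for large $n$, only persons unaffected by the bump. They have the same joint law as under $P_0$. Under $P_0$ the numerator of $\hat\alpha(x)-\alpha_0$ is $\mathbb M[W_b(x-\cdot)]$, so Lindeberg's theorem gives $\sqrt{nb^2}(\hat\alpha(x)-\alpha_0)/\hat\sigma_x\Rightarrow N(0,1)$. By (7) and dominated convergence, $S_n(\tilde X^1)^2\Rightarrow\chi_1^2$ under $\theta_n$. ∎

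For $s=1$, the test thus misses effects of size $o(n^{-1/6})$, while the boundary has order $(\log n/n)^{1/4}$. For $s=2$, the two orders are $n^{-2/9}$ and $(\log n/n)^{1/3}$.

## 6 Discussion

The grid search test loses power for two separate reasons. Its penalty must exceed the number of grid points, and this costs a power of $n$. A scan over a dense grid avoids that penalty but remains local. For $p=2$ it still needs at least a third more observations than the minimum distance test. For the Cox hypothesis with $s\le1$, a local test needs at least twice as many, in every dimension.

The constant for $H_{\rm C}$ with $s>1$ remains undetermined within $[p,p+1]$. In our proof the gap comes only from cycles with two arcs, where a kernel that changes sign can make neighbouring estimates negatively correlated. Theorem 3.2 covers the fitted Markov model for $p=2$. For $p>2$ and for $H_{\rm C}$ it covers comparisons with the true null intensity, but not in general comparisons with a fitted model. All results concern the progressive model and an interior window. They are asymptotic, and we make no claim about the gain in a sample of a given size.

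## A Proofs of intermediate results

### A.1 Proof of Lemma 2.1

Let $[g]_s\le1$. On a unit ball, $g$ differs from its Taylor polynomial of degree $\ell$ by at most a constant. Since all norms on these polynomials are equivalent, the derivatives of $g$ up to order $\ell$ are bounded there by $C(1+\|g\|_{L^2(\text{ball})})$.

Define $A_R$ like $A$, but with the $L^2$ norm over the ball $\mathbb B_R$. Smooth bumps show that $A<\infty$. The preceding bound and the Arzelà–Ascoli theorem, applied to near minimisers, give $A_1>0$ and $A_R\uparrow A$.

(a) An admissible $g\in L^2$ has bounded derivatives up to order $\ell$. Let $\chi:\mathbb R^p\to[0,1]$ be smooth and compactly supported with $\chi(0)=1$, and put $\chi_R:=\chi(\cdot/R)$. In the Leibniz formula for $D^\ell(\chi_Rg)$, the terms containing a derivative of $\chi_R$ are bounded and Lipschitz with constants $O(1/R)$. The term $\chi_RD^\ell g$ has Hölder constant at most $1+O(R^{-(s-\ell)})$. Hence $[\chi_Rg]_s\le1+o(1)$ as $R\to\infty$. A dilation by a factor $1+o(1)$ makes $\chi_Rg$ admissible, with squared norm at most $(1+o(1))\|g\|_2^2$.

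For $s\le1$, the function $g^*(x):=(1-|x|^s)_+$ is admissible, and every admissible $g$ satisfies $|g|\ge g^*$. Thus $A=\|g^*\|_2^2$, which is the stated value.

(b) For $s\le1$ take $K:=g^*/\int g^*\ge0$. Then

$$B(K)\le\int K(x)|x|^sdx=1-A\Big/\!\int g^*=1-\sqrt A\,\|K\|_2,$$

and both inequalities follow.

For $s>1$ choose $R$ with $A_R>\vartheta^2A$. In $L^2(\mathbb B_R)\times\mathbb R$, the symmetric convex set $\{(g,g(0)):[g]_s\le1\}$ is disjoint from the open convex set $\{(F,y):\|F\|_2<\sqrt{A_R},\ y>1\}$. So there is $(K,c)\ne0$ with

$$c\,g(0)-\langle K,g\rangle\le cy-\langle K,F\rangle$$

for all such $g$, $F$ and $y$. Letting $y\to\infty$ gives $c\ge0$. If $c=0$, then $g=0$ would force $K=0$. We may therefore take $c=1$ and obtain $B(K)+\sqrt{A_R}\|K\|_2\le1$.

Constants have seminorm zero, so $\int K=1$. Averaging $K$ over the orthogonal group increases neither $B(K)$ nor $\|K\|_2$, so $K$ may be taken radial. Finally, translate $K$ to the $p+1$ vertices of a regular simplex with edge length $|y|$. The squared norm of the sum of these translates is $(p+1)(\|K\|_2^2+p\langle K,K(\cdot+y)\rangle)$, and it is nonnegative. ∎

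### A.2 Proof of Lemma 3.2

Call a person *hidden* if an onset in $O$ is observed. The bump at $x$ affects no hidden person, and the other bumps affect only hidden persons. Let $\mathfrak A$ be generated by the records of all other persons, the onset ages and covariates of the hidden persons, and the randomisation. The laws $P_S$ and $P_{\{x\}}$ agree on $\mathfrak A$.

Let $N^\circ$ and $C^\circ$ count the deaths and the censorings among hidden patients, and let $Y^\circ$ be their number at risk. Then $\mathfrak G([0,1]\setminus O)$ is contained in $\mathfrak A\vee\sigma(N^\circ,C^\circ)$. Consider the filtration generated by $\mathfrak A$ and the past of $(N^\circ,C^\circ)$. The process $Y^\circ$ is predictable for it.

Under both laws, $C^\circ$ has intensity $Y^\circ$ times the censoring hazard. Under $P_{\{x\}}$, the intensity of $N^\circ$ is $\alpha_0Y^\circ$. Under $P_S$ it is the conditional expectation of the intensity in the full filtration, by the innovation theorem (Andersen et al., 1993, Section II.4). It therefore equals $\alpha_0(Y^\circ+e)$, where

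$$|e(t)|\le C\rho\,\min(\nu,Y^\circ(t))\,\mathbb 1\{t\in I\}.$$

Here $I$ is the set of ages covered by the other bumps, of measure $O(h)$. The $\mathfrak A$-measurable variable $\nu$ counts the hidden persons whose line $t\mapsto(t,t-T,Z)$ meets the support of one of these bumps.

By the likelihood formula and $(1+y)\log(1+y)-y\le y^2$, the Kullback–Leibler divergence of the two laws on $\mathfrak A\vee\sigma(N^\circ,C^\circ)$ is at most

$$C\rho^2\int_IE_S\Big[\frac{\min(\nu,Y^\circ(t))^2}{Y^\circ(t)}\Big]dt,\qquad 0/0:=0.$$

The variable $\nu$ is binomial with mean $O(nh^{p-1})$, and $nh^{p-1}\to\infty$. For $t\in I$, the variable $Y^\circ(t)$ is binomial with mean at least $cn$, because $O$ has fixed positive length and lies below $t$. The expectation is thus at most

$$\frac{2E\nu^2}{cn}+nP(Y^\circ(t)<cn/2)=O(nh^{2p-2}+1).$$

Since $n\rho^2h^p=O(\log n)$, the divergence is $O(h^{p-1}\log n+\rho^2h)\to0$. Pinsker's inequality completes the proof. ∎

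### A.3 Proof of Lemma 4.1

We drop the index $\theta$. Each count in $\hat\lambda$ is binomial with mean of order $nu_n^{-p}$. Chebyshev's inequality, a union bound and the equicontinuity of $\lambda$ give the consistency of $\hat\lambda$.

*Expansion.* On a compact neighbourhood of $\mathscr X$ in $\mathcal D$, use the decomposition $\hat\alpha-\alpha=(\mathscr V_x+\mathscr B_x)/\mathscr C_x$ of Nielsen and Linton (1995), where

$$\mathscr V_x:=\mathbb M[W_a(x-\cdot)],\qquad\mathscr C_x:=\frac1n\sum_i\int W_a(x-X_i)Y_i\,dt,$$

$$\mathscr B_x:=\frac1n\sum_i\int W_a(x-X_i)\,\alpha(X_i)Y_i\,dt-\alpha(x)\mathscr C_x.$$

Note that $na^p=a^{-2s}$. By (1) and the net argument, $\sup|\mathscr V_x|=O_P(a^s\sqrt{\log n})$.

The summands of the two averages in $\mathscr C_x$ and $\mathscr B_x$ are $O(a^{1-p})$, because the integration covers ages in an interval of length $2a$. Their absolute means are $O(1)$, so their variances are $O(a^{1-p})$. By Bernstein's inequality and the net argument, $\mathscr C_x$ and $\mathscr B_x$ are uniformly within $O_P(a^{s+1/2}\sqrt{\log n})$ of their means. The mean $\varphi_a:=W_a*\varphi$ of $\mathscr C_x$ converges uniformly to $\varphi$. Further,

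$$E\mathscr B_x=\int W_a(x-y)(\alpha(y)-\alpha(x))\varphi(y)dy=O(a^s).$$

For $\ell=0$ this is immediate. Otherwise, expand $\alpha$ to order $\ell$ and $\varphi$ to order $\ell-1$. The product $(\alpha(y)-\alpha(x))\varphi(y)$ becomes a polynomial in $y-x$ without constant term, plus $O(a^s)$. By (K), the terms of degree at most $\ell$ integrate to zero, and the others are $O(a^{\ell+1})=O(a^s)$.

The truncation of $\hat\alpha$ is inactive with probability tending to one. Expanding the logarithm gives, uniformly,

$$\log\hat\alpha-\theta=\frac{\mathscr V_x}{\alpha\varphi_a}+O_P(a^s+a^{2s}\log n).$$

Convolution with $K_b$ yields the stated expansion, with

$$\xi_b(x):=\mathbb M[H_x],\qquad H_x(y):=\int\frac{K_b(x-v)W_a(v-y)}{\alpha(v)\varphi_a(v)}\,dv.$$

*Variances.* The function $H_x$ vanishes unless every coordinate is within $\omega$ of that of $x$. By the Cauchy–Schwarz inequality, $\|H_x\|_\infty\le C(ab)^{-p/2}$, so that

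$$\|H_x\|_\infty/n\le Ca^s\sigma_b.\tag{8}$$

On the support of $K_b(x-\cdot)$ we have $\alpha\varphi_a=(1+o(1))\lambda(x)$. Also $\|K*W_{a/b}-K\|_2\to0$, by (5). Young's inequality gives

$$\|H_x-K_b(x-\cdot)/\lambda(x)\|_2=o(b^{-p/2}).$$

Hence $\operatorname{Var}\xi_b(x)\le(1+o(1))\sigma_b^2$. At separated points, the functions $H_x$ have disjoint supports and the variables $\xi_b(x)$ are uncorrelated. For points that are not separated, $\lambda(x')/\lambda(x)\to1$, and so

$$\operatorname{Var}(\xi_b(x)-\xi_b(x'))\le\sigma_b^2\Big(\frac{\|K-K(\cdot+(x'-x)/b)\|_2^2}{\|K\|_2^2}+o(1)\Big).\tag{9}$$

*Tails.* For (a), apply (1) to $H:=\sum_l\pm H_{x_l}$. Its variance is at most $(1+o(1))j\sigma_b^2$. It satisfies (8) with the same constant for all $j$, because the supports are disjoint. The exponent in (1) is therefore at least $j\kappa\log m/(2+o(1))$.

For (b), Lemma 2.1(b) and (9) bound the variance of every difference by $(2+2\varrho_0+o(1))\sigma_b^2$. Again apply (1) and (8).

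For (c), note that $|x-\pi x|=O(a)=o(b)$. By (9) and the continuity of translation in $L^2$, the variance of $\xi_b(x)-\xi_b(\pi x)$ is $o(\sigma_b^2)$. By (1) and (8), the probability that its absolute value exceeds $r/2$ is smaller than every power of $1/n$. The net argument, applied within each cell of $\pi$, gives the claim. ∎
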